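# Minimax Semiparametric Density Estimation for Positive Data with Unbounded Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the order of the minimax mean integrated squared error for a multivariate density of positive data with a parametric copula. The marginals lie in an $L^2$ Nikolskii ball of known radius and known smoothness $\beta>3/2$. The copula density may be unbounded. It is subject to weighted integrability, derivative and tail conditions, and its parameter must be estimable at a nearly parametric rate. The order is given by an explicit integral of the squared copula density, and is attained by an estimator whose bandwidths shrink with the tail probability. For $\beta=2$ and marginals that vanish smoothly at the origin, the Clayton, Gumbel–Hougaard and Student copulas give $n^{-4/5}$, $n^{-4/5}\log n$ and $n^{-2/5}$ in dimensions two, three and four, and infinite risk from dimension five on. For $\beta=2$ and no restriction at the origin, a bivariate Gaussian copula with correlation $\rho\ge0$ allows the rate $n^{-4/5}$ if and only if $\rho^2\le7/13$. The usual estimator, based on empirical distribution functions, already loses this rate for $\rho>1/3$.

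**Keywords:** Boundary problem, copula, curse of dimension, minimax rate, tail dependence

**JEL Classification:** C13, C14

## 1 Introduction

Prices, incomes and losses are positive, often concentrated near zero, and often strongly dependent in their extremes. A common way to estimate their joint density is to smooth each marginal and to join the results with a parametric copula. Only univariate functions are smoothed, so one expects the univariate rate of convergence in every dimension.

Liebscher (2005) analyses this method with standard kernels. Bouezmarni and Rombouts (2007) adapt it to positive data with gamma and local linear kernels. Their main result, Proposition 1, expands the mean integrated squared error (MISE) for twice differentiable marginals and yields the rate $n^{-4/5}$. It assumes a bounded Lipschitz copula density. Apart from independence, this excludes the Gaussian and Gumbel–Hougaard copulas of their simulations, as well as the Clayton and Student copulas.

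Later work treats neighbouring questions. Nagler and Czado (2016) obtain dimension-free pointwise rates for simplified vines, and note that their uniform version needs bounded pair-copula densities. Bouezmarni, El Ghouch and Taamouti (2013) and Geenens, Charpentier and Paindaveine (2017) estimate unbounded copula densities, rather than the joint density. Ouimet (2026) studies minimaxity of the univariate gamma kernel estimator and shows that it cannot exploit smoothness above two. Beare (2010) observes that a square integrable copula density rules out tail dependence. We know of no matching upper and lower bounds for the MISE of the joint density when the copula density is unbounded.

This paper gives such bounds, for every known smoothness $\beta>3/2$ and under the conditions on the copula listed in Section 3. They agree up to constants, and they yield a necessary and sufficient condition for the univariate rate. That rate extends to many unbounded copulas, but it can fail for two reasons. Tail dependence brings back the curse of dimension, even when the copula is known. Strong dependence near the origin creates a separate obstacle, which additional smoothness does not remove.

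Several ingredients are borrowed. Fitting a member of a smoothness class through multiscale tests goes back to Yatracos (1985) and Nemirovski (1985). The gain in accuracy where a density is small is exploited by Juditsky and Lambert-Lacroix (2004) and Goldenshluger and Lepski (2014). The effective sample size $n\log n$ at an endpoint where a density vanishes linearly appears in Woodroofe (1972) for a location parameter.

Section 2 defines the model and the estimator. Section 3 states the main result, Section 4 evaluates it for common copulas, and Section 5 concludes. All proofs are in the appendix.

## 2 Semiparametric density estimator

We observe $n$ independent vectors in $[0,\infty)^d$, with $d\ge2$ fixed and density

$$f(x)=\gamma_\theta(F_1(x_1),\dots,F_d(x_d))\prod_{j=1}^d f_j(x_j),\qquad\theta\in\Theta\subset\mathbb R^p. \tag{1}$$

Here $\gamma_\theta$ is a copula density and $F_j$ is the distribution function of $f_j$. Fix $\beta>3/2$ and $L>0$, and put

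$$m=\lfloor\beta\rfloor+1,\qquad r=\frac{2\beta}{2\beta+1},\qquad\alpha=2r-1,\qquad N=n\log n,\qquad\tilde u=\min(u,1-u).$$

Thus $r>3/4$ and $\alpha>1/2$. With $\Delta_s^m$ the $m$-th forward difference, let

$$|g|_D=\sup_{s>0}s^{-\beta}\|\Delta_s^mg\|_{L^2(D)}.$$

Let $\mathcal F^+$ be the set of square integrable densities on $[0,\infty)$ with $|g|_{[0,\infty)}\le L$. Let $\mathcal F^0\subset\mathcal F^+$ consist of those whose extension by zero satisfies $|g|_{\mathbb R}\le L$. A known set $B\subset\{1,\dots,d\}$ lists the coordinates that may have a boundary problem. We assume $f_j\in\mathcal F_j$, where $\mathcal F_j=\mathcal F^+$ for $j\in B$ and $\mathcal F_j=\mathcal F^0$ otherwise. The supports of the marginals are unknown and may be unbounded.

Fix a coordinate $j$, and let $\mu_n$ and $F_n$ be its empirical measure and empirical distribution function. A candidate $g\in\mathcal F_j$, with distribution function $G$, is compared with the data through three statistics.

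The first controls relative errors in the tails. With $T_g=\tilde G+1/n$ and $b_n(t)=\sqrt{t/n}\,\log(3nt)$, set

$$S_1(g)=\sup_x\frac{|F_n(x)-G(x)|}{b_n(T_g(x))}.$$

The second uses the bandwidth

$$h(t)=(t/n)^{1/(2\beta+1)}$$

where the tail probability is $t$. For $0\le k\le k_n=\lceil\log_2n\rceil$, put $t_k=2^k/n$ and $h_k=h(t_k)$. Let $\mathcal I_k(g)$ be the set of intervals $[ih_k,(i+1)h_k)$ throughout which $\tilde G\le t_k$. The integer $i$ satisfies $i\ge k$ if $j\in B$, and $i\ge0$ otherwise. Let $\Pi_I$ be the projection in $L^2(I)$ on polynomials of degree less than $m$; it acts on measures through an orthonormal basis. Set

$$S_2(g)^2=\max_k\ (n/t_k)^r\sum_{I\in\mathcal I_k(g)}\|\Pi_I(\mu_n-g)\|_{L^2(I)}^2 .$$

The third concerns the value at the origin. Put $\varepsilon=(\alpha-1/2)/3$ and $y_i=n^{-1/2+i\varepsilon}$, and let $\psi(y)=1_{[y_1,y_2]}(y)/(\varepsilon y\log n)$, so that $\int\psi=1$. For $j\in B$, set

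$$S_3(g)=\frac{|\int\psi\,d\mu_n-\int\psi g|}{\sigma(g)},\qquad\sigma(g)^2=\frac1n\int\psi^2g+\frac{\|\psi\|_\infty^2}{n^2}.$$

For $j\notin B$, set $S_3=0$.

Let $S=\max(S_1,S_2,S_3)$, and choose $\hat f_j\in\mathcal F_j$ with $S(\hat f_j)\le\inf_{\mathcal F_j}S+1$. The class is closed in $L^1$ and $S$ is jointly Borel, so a universally measurable choice exists (Bertsekas and Shreve, 1978, Proposition 7.50). Given an estimator $\hat\theta\in\Theta$, define

$$\hat f(x)=\gamma_{\hat\theta}(\hat F_1(x_1),\dots,\hat F_d(x_d))\prod_{j=1}^d\hat f_j(x_j),\qquad\hat F_j(x)=\int_0^x\hat f_j. \tag{2}$$

This estimator is itself a density of the form (1). Its marginals do not depend on the copula family.

## 3 Convergence properties

Put $q_j(u)=(1-u)^\alpha$ for $j\in B$ and $q_j(u)=\tilde u^\alpha$ otherwise. Write $Q=\prod_kq_k(u_k)$ and $Q_{-j}=\prod_{k\ne j}q_k(u_k)$. The copula enters the rate through the weights

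$$w_j(u_j)=\int\gamma_\theta^2(u)\,Q_{-j}\,du_{-j}.$$

Throughout, $\theta$ is fixed. Constants may depend on $\theta$, the family, $d$, $\beta$ and $L$, but not on $n$ or the marginals.

**Assumptions on the copula**

**C1.** $\gamma_\theta\in L^2(Q\,du)$, and $\|\gamma_t-\gamma_\theta\|_{L^2(Q\,du)}\le C|t-\theta|$ for $t\in\Theta$.

**C2.** $\gamma_\theta$ is locally Lipschitz on $(0,1)^d$, and $\tilde u_j^2\int(\partial_j\gamma_\theta)^2Q_{-j}\,du_{-j}\le Cw_j(u_j)$ for all $j$ and almost all $u_j$.

**C3.** For $j\in B$, the ratio $\log w_j(u)/\log(1/u)$ has a limit as $u\to0$.

**C4.** $E|\hat\theta-\theta|^2\le Cn^{-1}\log n$, uniformly in the marginals.

**C5.** $\sqrt{\gamma_\theta}$ is locally Lipschitz on $(0,1)^d$, and $\tilde u_j^2\int(\partial_j\sqrt{\gamma_\theta})^2du_{-j}\le C$ for all $j$ and almost all $u_j$.

Condition C4 is condition P3 of Bouezmarni and Rombouts (2007); the uniformity is automatic for rank estimators. Condition C5 limits the information that the other coordinates carry about one marginal. It is needed only for the lower bound.

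Define

$$\omega_n(u)=\tilde u^\alpha\min\{1,(n\tilde u)^{-r}\},\qquad\nu_n(u)=\min\{N^{-1/2},N^{-1}u^{-1/2}\},$$

and

$$V_n=\sum_{j=1}^d\int_0^1w_j\,\omega_n\,du+\sum_{j\in B}\int_0^{1/2}w_j\,\nu_n\,du. \tag{3}$$

Let $\mathcal M_n=\inf_{f_n}\sup E\|f_n-f\|_2^2$ be the minimax MISE. The supremum is over the marginals $f_j\in\mathcal F_j$. The infimum is over all estimators with values in $L^2$, including those that know $\theta$.

**Proposition 1. Minimax mean integrated squared error**

*For all sufficiently large $n$:*

*(a) Under C1–C4, the estimator (2) satisfies $\sup E\|\hat f-f\|_2^2\le CV_n$.*

*(b) Under C1, C2 and C5, $\mathcal M_n\ge cV_n$.*

*Hence, under C1–C5, $\mathcal M_n\asymp V_n$ and (2) attains this order. If $\gamma_\theta\notin L^2(Q\,du)$, the model contains a density outside $L^2$, and $\mathcal M_n=\infty$.*

The first sum in (3) is the cost of estimating the marginals at each level of tail probability. The second is the cost of the boundary. The next result says when neither exceeds the univariate rate.

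**Proposition 2. Absence of the curse of dimension**

*Under C1–C5, $\mathcal M_n\asymp n^{-r}$ if and only if*

$$\int_0^1w_j(u)\,\tilde u^{r-1}du<\infty\ \text{ for all }j,\qquad w_j(u)=O\big(u^{r-3/2}\log^r(1/u)\big)\ \text{ as }u\to0\text{ for }j\in B.$$

**Remark 1.** Suppose that the copula density is bounded and Lipschitz in $(\theta,u)$ on the whole cube, which is the global form of condition P1 of Bouezmarni and Rombouts (2007). Then $w_j\asymp1$ and C1–C3 hold. Under C4, Proposition 1(a) gives the rate $n^{-r}$. For $\beta=2$ this is their rate $n^{-4/5}$, now uniformly in the marginals.

## 4 Common copula families

In this section $\Theta$ is compact and convex. The estimator $\hat\theta$ is obtained by inverting the pairwise Kendall's taus and projecting on $\Theta$. Every finite rate in Propositions 3 and 4 is attained by (2).

**Proposition 3. Tail dependence**

*Let $B=\emptyset$. Consider the Clayton family with $\Theta\subset(0,\infty)$, the Gumbel–Hougaard family with $\Theta\subset(1,\infty)$, or the Student family with fixed degrees of freedom and positive definite correlation matrices. Then*

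$$\mathcal M_n\asymp\begin{cases}n^{-r}&\text{if }d<\beta+1,\\ n^{-r}\log n&\text{if }d=\beta+1,\\ n^{-2+2d/(2\beta+1)}&\text{if }\beta+1<d<2\beta+1,\end{cases}$$

*and $\mathcal M_n=\infty$ if $d\ge2\beta+1$.*

Here the dimension matters and the value of the parameter does not. With a boundary problem, the strength of the dependence matters too.

**Proposition 4. Dependence at the boundary**

*Let $B=\{1,\dots,d\}$.*

*(a) Consider Gaussian copulas whose correlation matrices $R$ are positive definite, with nonnegative entries and largest eigenvalue below $2$. With $a=1-1/\max_j[R(2I-R)^{-1}]_{jj}$,*

$$\mathcal M_n\asymp n^{-r}+n^{a-3/2}(\log n)^{(a-3)/2}.$$

*If instead the largest eigenvalue is at least $2$, then $\mathcal M_n=\infty$.*

*(b) Consider the bivariate Gumbel–Hougaard family with $\Theta\subset(1,\infty)$ and Kendall's tau $\tau=1-1/\theta$. With $a=2-(2^{1/\tau}-1)^\tau$,*

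$$\mathcal M_n\asymp n^{-r}+n^{a-3/2}(\log n)^{a-1}.$$

The second terms do not depend on $\beta$. For $\beta=2$, the rate is $n^{-4/5}$ exactly when $a\le7/10$. In the bivariate Gaussian case $a=2\rho^2/(1+\rho^2)$, so the condition is $\rho^2\le7/13$. In the Gumbel–Hougaard case the threshold is $\tau\approx0.795$. The estimate $\tau=0.2423$ in the application of Bouezmarni and Rombouts (2007) lies well below it.

**Remark 2.** For $\beta=2$, the ball $\|f_j''\|_2\le L/2$ is contained in $\mathcal F_j$, the norm being taken on $\mathbb R$ when $j\notin B$. For every $\eta>0$, this ball contains a class of smoothness $2+\eta$ and smaller radius. The finite rates in Propositions 3 and 4 therefore hold for it as well, up to factors $n^{o(1)}$.

The last proposition shows that the usual estimator cannot replace (2), whatever its kernels and bandwidths.

**Proposition 5. Cost of the empirical distribution function**

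*Take standard exponential marginals and a bivariate Gaussian copula with $0<\rho<1$, and let $a=2\rho^2/(1+\rho^2)$. Let $f_n=\gamma_{\hat\rho}(F_{n1},F_{n2})f_{n1}f_{n2}$, where $F_{nj}$ are the empirical distribution functions, $f_{nj}$ are any marginal estimators and $\hat\rho$ is consistent. For $\hat\rho\ne0$ and $0<v<1$, give $\gamma_{\hat\rho}(0,v)$ its limiting value $0$. Then, for large $n$,*

$$E\|f_n-f\|_2^2\ge c\,n^{a-1}(\log n)^{-a/2}.$$

This bound is of larger order than $n^{-4/5}$ as soon as $\rho>1/3$.

## 5 Conclusion

Under C1–C5, formula (3) gives the best possible order of the MISE in the semiparametric copula model. A parametric copula removes the curse of dimension exactly when it satisfies the tail conditions of Proposition 2. Our results concern orders of magnitude and do not identify leading constants. The estimator uses $\beta$ and $L$, and we have not studied adaptation to them or efficient computation.

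## Appendix

We write $\ell=\log n$ and take $n$ large. We often use the identities

$$h(t)^{2\beta}=\frac t{nh(t)}=\Big(\frac tn\Big)^r,\qquad t^{\alpha-1}h(t)=(nt)^{r-1},\qquad(1-\alpha)(\beta+\tfrac12)=1.$$

In particular $h(1/n)=n^{\alpha-1}$, and $\omega_n(u)=1/(nh(\tilde u))$ for $\tilde u\ge1/n$.

### Preliminary results

**Lemma 1.** *Let $D$ be $\mathbb R$ or $[0,\infty)$, and let $e\in L^2(D)$ satisfy $|e|_D\le2L$. Over the cells of any grid of mesh $h$ in $D$,*

$$\sum_I\|e-\Pi_Ie\|_{L^2(I)}^2\le Ch^{2\beta}. \tag{4}$$

*For every bounded interval $I\subset D$,*

$$\sup_I|e-\Pi_Ie|\le C|I|^{\beta-1/2},\qquad\sup_I|e|\le\frac C{|I|}\sup_{x,y\in I}\Big|\int_x^ye\Big|+C|I|^{\beta-1/2}. \tag{5}$$

*Every $f\in\mathcal F_j$ satisfies*

$$f\le Cq_j(F),\qquad f(x)\le C\{\tilde F(x)^\alpha+1_{\{j\in B\}}\tilde F(x)/x\}. \tag{6}$$

*If $|y-x|\le h$, and $x\ge2h$ in case $j\in B$, then*

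$$\tilde F(y)\le C\{\tilde F(x)+h^{\beta+1/2}\}. \tag{7}$$

*Finally, for some $\delta>0$, the derivative $f'$ is bounded and $\delta$-Hölder, uniformly over $\mathcal F^+$.*

*Proof.* Whitney's inequality with the averaged modulus (DeVore and Lorentz, 1993, Chapter 6) states that

$$\|e-\Pi_Ie\|_{L^2(I)}^2\le\frac C{|I|}\int_0^{|I|/m}\int_{x,\,x+ms\in I}|\Delta_s^me(x)|^2dx\,ds.$$

Summation gives (4). If $J$ is a half of $J'$, then $\Pi_Je$ and $\Pi_{J'}e$ differ on $J$ by at most $C|J|^{\beta-1/2}$. Summing along successive halvings gives the first part of (5). The second part follows by equivalence of norms on polynomials.

For (6), apply (5) to the interval of length $(1-F(x))^{1-\alpha}$ to the right of $x$, and to the interval of length $F(x)^{1-\alpha}$ to its left. When $j\in B$, cut the latter at $0$.

By (6) and Young's inequality, $|\tilde F'|\le C(\tilde F+h^{\beta+1/2})/h$ on $[x-h,x+h]$. Gronwall's inequality gives (7). The last assertion is the embedding $B^\beta_{2,\infty}\subset C^{1+\delta}$ for $0<\delta<\min(1,\beta-3/2)$, since (6) bounds $\|f\|_2$. ■

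**Lemma 2.** *If $f\in\mathcal F_j$ is the true marginal, every moment of $S(f)$ is bounded uniformly in $n$ and $f$.*

*Proof.* We use Talagrand's inequality (see Bousquet, 2002). Let $Y=\sup_\varphi|\int\varphi\,d\mu_n-\int\varphi f|$ over a separable class with $|\varphi|\le U$ and $\int\varphi^2f\le v$. Then

$$\Pr\{Y>C(EY+\sqrt{vy/n}+Uy/n)\}\le\exp(-y).$$

Applied to the single function $\psi$, this settles $S_3$.

For $S_1$, let $Y_k=\sup_{\tilde F\le t_k}|F_n-F|$. Doob's inequality gives $EY_k\le C\sqrt{t_k/n}$, and we may take $U=1$ and $v=t_k$. So for $y\ge1$, we have $Y_k\le Cy(k+1)\sqrt{t_k/n}$ outside an event of probability $\exp(-y(k+1))$. A union bound over $k$ settles $S_1$.

For $S_2$, take the $L^2$ unit ball of piecewise polynomials on $\mathcal I_k(f)$. These cells have total probability at most $2t_k$. Hence $U\le Ch_k^{-1/2}$ and $EY^2\le Ct_k/(nh_k)=C(t_k/n)^r$.

For $k\ge1$, (6) bounds $f$ on the cells by $C\{t_k^\alpha+t_k/(kh_k)\}$. Since $t_k^\alpha=2^{k(r-1)}t_k/h_k$, we may take $v=Ct_k/((k+1)h_k)$. This also holds for $k=0$, because $\int\varphi^2f\le2t_0U^2$. Moreover $U/n\le C2^{-k/2}(t_k/n)^{r/2}$. Thus $Y\le Cy(t_k/n)^{r/2}$ outside an event of probability $\exp(-y(k+1))$, and a union bound applies again. ■

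We now reduce the loss to one dimension. Fix $j$ and write $w=w_j$. Let $\phi(u)$ be $\gamma_\theta$ with its $j$-th argument fixed at $u$, viewed as an element of $L^2(Q_{-j}du_{-j})$. Then $w=\|\phi\|^2$. Since $\int\gamma_\theta\,du_{-j}=1$ and $\int Q_{-j}^{-1}du_{-j}<\infty$, the Cauchy–Schwarz inequality gives $w\ge c$.

By C1, C2, and the inequalities of Minkowski and Gronwall,

$$w(v)\asymp w(u)\quad\text{and}\quad\|\phi(v)-\phi(u)\|\le C\sqrt{w(u)}\,\frac{|v-u|}{\tilde u}\qquad\text{if }|v-u|\le\tilde u/2. \tag{8}$$

In particular, $w$ varies by a bounded factor on dyadic intervals near $0$ and $1$.

For $f,g\in\mathcal F_j$, put $e=g-f$ and

$$\mathcal L(x)=\|g(x)\phi(G(x))-f(x)\phi(F(x))\|^2,$$

where a product is zero if its density factor is. We have two bounds:

$$\mathcal L\le2f^2w(F)+2g^2w(G), \tag{9}$$

$$\mathcal L\le Cw(F)\{e^2+f^2(G-F)^2/\tilde F^2\}\qquad\text{if }|G-F|\le\tilde F/2. \tag{10}$$

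By (9), a set on which $f\le\Omega(F)$ and $g\le\Omega(G)$ contributes at most $4\int w\Omega$ to $\int\mathcal L$.

Let $V_{nj}$ be the part of (3) that belongs to coordinate $j$. Note that $V_{nj}\ge cn^{-r}$.

**Lemma 3.** *Assume C1–C3. For every sample and all $f,g\in\mathcal F_j$, with $K=\max\{2,S(f),S(g)\}$,*

$$\int\mathcal L\,dx\le CK^CV_{nj}.$$

*Proof.* Write $A\lesssim A'$ for $A\le CK^CA'$. By (6), (9) and C1, $\int\mathcal L\le C$. We may therefore assume $K\le n^\eta$ for a fixed $\eta>0$ as small as we wish.

*Step 1: distribution functions.* Put $T=T_f$ and $T^*=\max(T_f,T_g)$. The statistic $S_1$ gives

$$|T_f-T_g|\le|G-F|\le2Kb_n(T^*).$$

Since $b_n(t)\le Ct(nt)^{-1/3}$, either $T_f$ and $T_g$ are within a factor two, or $nT^*\le CK^3$. In both cases

$$T\lesssim T_g\lesssim T,\qquad|G-F|\lesssim b_n(T). \tag{11}$$

Choose $M$ with $2\le M\lesssim1$ such that $|G-F|\le\tilde F/2$ wherever $\tilde F\ge M/n$.

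Let $Z=\emptyset$ if $j\notin B$. If $j\in B$, let

$$Z=\{x>0:\ x\le M'h(T(x))\log^2(3nT(x))\},$$

where $M'$, with $1\le M'\lesssim1$, is chosen in the next step.

*Step 2: points outside $Z$.* Let $t\in[1/n,1/2]$ be dyadic, and consider the points $x\notin Z$ with $t\le\tilde F(x)<2t$. Choose the least $k$ with $t_k\ge C_1K^{C_1}t$, where $C_1$ is large, or $k=k_n$ if there is none. Then $(k+2)h_k\lesssim h(t)\log(3nt)$. So for $j\in B$, a suitable $M'$ ensures $x\ge(k+2)h_k$.

By (7) and (11), on the cell of mesh $h_k$ containing $x$,

$$\tilde F+\tilde G\le CK^Ct+C\sqrt{t_k/n},$$

with $C$ independent of $C_1$. This is at most $t_k$ when $C_1$ is large and $t_k\ge C_1K^{C_1}t$. In the remaining case $t_k\ge1$. Hence the cell belongs to both $\mathcal I_k(f)$ and $\mathcal I_k(g)$. The statistic $S_2$ and (4) give

$$\int_{x\notin Z,\ t\le\tilde F<2t}e^2\,dx\lesssim(t/n)^r. \tag{12}$$

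Outside $Z$, (6) also gives $f\le CT/\{h(T)\log^2(3nT)\}$. With (11), it follows that on $\{\tilde F\ge M/n\}\setminus Z$,

$$f\,(G-F)^2/\tilde F^2\lesssim1/(nh(T))\le\omega_n(F).$$

Insert this and (12) in (10), change variables, and sum over $t$ using (8). This set contributes $\lesssim\int w\omega_n$.

On $\{\tilde F<M/n\}\setminus Z$ we have $|G-F|\lesssim1/n$. In the upper tail, and in the lower tail if $j\notin B$, (6) gives $f\lesssim\omega_n(F)$ and $g\lesssim\omega_n(G)$. In the lower tail with $j\in B$ we have $x\ge n^{\alpha-1}$. Then (6) gives $f+g\lesssim n^{-\alpha}\lesssim\nu_n(F+G)$, because $\alpha>1/2$. As $\nu_n$ is nonincreasing, (9) shows that the contribution is $\lesssim V_{nj}$ in each case.

The lemma is proved for $j\notin B$. From now on $j\in B$.

*Step 3: a bound inside $Z$.* Put $p=f+g$ and $P=F+G$, and let $c_0=(1-r)/2$. On $Z$,

$$x\le n^{-c_0},\qquad P(x)\le n^{-c_0},\qquad x\lesssim\ell^2h(P(x)+1/n). \tag{13}$$

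Consider first the points of $Z$ with $P(x)\le x^{\beta+1/2}$. There (13) gives $P\lesssim\ell^C/n$, and (6) gives

$$p\le CP^\alpha\lesssim\ell^Cn^{-\alpha}\lesssim\nu_n(P).$$

By (9), these points contribute $\lesssim V_{nj}$.

Now fix $x\in Z$ with $P=P(x)>x^{\beta+1/2}$, and let $\Lambda(y)=\sup_{[0,y]}|e|$. By (5) and (11),

$$\Lambda(x)\le\sup_{[0,x]}p\le CP/x, \tag{14}$$

$$\Lambda(y)^2\lesssim\frac{\ell^2(P(y)+1/n)}{ny^2}+y^{2\beta-1}\qquad(y>0). \tag{15}$$

We claim that

$$x\Lambda(x)^2\lesssim P\nu_n(P)+\ell^C\{(P/n)^r+P^{1/2}/n\}\,1_{\{P>n^{-1+\varepsilon}\}}. \tag{16}$$

Put $\lambda=P/x^2$, so that $P/x=\sqrt{\lambda P}$.

*Case 1: $\lambda\le\ell^{-6}$.* If $P<1/n$, then (14) gives

$$x\Lambda(x)^2\le CP\sqrt{\lambda P}\le CP\nu_n(P).$$

If $P\ge1/n$, then (15) with $y=x$, together with (13), gives

$$x\Lambda(x)^2\lesssim P^{1/2}/N+\ell^C(P/n)^r.$$

The first term equals $P\nu_n(P)$. When $P\le n^{-1+\varepsilon}$, it absorbs the second, because

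$$\frac{(P/n)^r}{P^{1/2}/n}=(nP)^{\alpha/2}n^{-3\varepsilon}\le n^{-2\varepsilon}.$$

In the two remaining cases $\lambda>\ell^{-6}$. Put $\mu=\min(1,\lambda)$ and note that $\mu x\le P^{1/2}$. Lemma 1 and (14) give $|p'(0)|\le C\min(1,\lambda+x^\delta)$. Taylor's formula then yields

$$p(y)\le C(P/x+\mu y),\qquad P(y)\le C(Py/x+\mu y^2)\qquad(y\le n^{-c_0}). \tag{17}$$

*Case 2: $\lambda>\ell^{-6}$ and $P>n^{-1+\varepsilon}$.* Take $y=\max\{x,h(P)\}$ in (15) and (17). With (13),

$$x\Lambda(x)^2\lesssim\ell^2\Big(\frac P{ny}+\frac{\mu x}n\Big)+y^{2\beta}\lesssim\ell^C\{(P/n)^r+P^{1/2}/n\}.$$

*Case 3: $\lambda>\ell^{-6}$ and $P\le n^{-1+\varepsilon}$.* Here $x\le\ell^3P^{1/2}\le y_2$. Put

$$v=\frac P{xny_1}+\frac\mu N,$$

and note that $v\ge\ell^{-7}/n$. By (17), $\sigma(f)^2+\sigma(g)^2\le Cv$. The statistic $S_3$ therefore gives $|\int\psi e|^2\lesssim v$.

Since $y_3=n^{\alpha-1}\le n^{-c_0}$, (15) and (17) give

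$$\Lambda(y_3)^2\lesssim\ell^2\{P/(xny_3)+1/n\}.$$

Approximate $e$ on $[0,y_3]$ by a polynomial as in (5), and apply Markov's inequality for its derivative. The oscillation of $e$ on $[0,y_2]$ is at most

$$C\{\Lambda(y_3)y_2/y_3+y_3^{\beta-1/2}\}=C\{n^{-\varepsilon}\Lambda(y_3)+n^{-\alpha}\}\lesssim v^{1/2}.$$

As $\psi$ is a probability density on $[y_1,y_2]$, we conclude that $\Lambda(x)^2\lesssim v$.

If the first term of $v$ is the larger one, then

$$x\Lambda(x)^2\lesssim Pn^{-1/2-\varepsilon}\le P\nu_n(P).$$

Otherwise $\Lambda(x)^2\lesssim\mu/N$. Then $x\Lambda(x)^2\lesssim P^{1/2}/N$, and by (14) also $x\Lambda(x)^2\le CP\Lambda(x)\lesssim PN^{-1/2}$. This proves (16).

*Step 4: integration over $Z$.* We consider the points to which (16) applies.

Suppose first that $|G-F|>P/5$. Then (11) gives $P\lesssim1/n$, so the indicator in (16) vanishes. Since $|G-F|\le x\Lambda(x)$,

$$P^2/x\le25x\Lambda(x)^2\lesssim P\nu_n(P).$$

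Thus $p\lesssim\nu_n(P)$ by (14). By (9), these points contribute $\lesssim V_{nj}$.

At the other points $F\ge2P/5$ and $|G-F|\le F/2$. So (10) and (14) give $\mathcal L\le Cw(P)\Lambda^2$. For dyadic $t$, let $E_t$ be the set of these points with $t/2<P\le t$. As $\Lambda$ is nondecreasing,

$$\int_{E_t}\Lambda^2\le\sup_{x\in E_t}x\Lambda(x)^2.$$

Apply (16) and sum over $t$. Its first term contributes $\lesssim\int_0^{1/2}w\nu_n$.

Its second term concerns $O(\ell)$ values $t=n^{-s}$, with $c_0/2\le s\le1-\varepsilon$. Let $a$ be the limit in C3. Apart from the factor $CK^C$, each value contributes at most $n^{\chi(s)+o(1)}$, uniformly in $s$, where

$$\begin{aligned}\chi(s)&=sa-\min(r+rs,\,1+s/2)\\&=-(1-s)r+s(a-\tfrac32)-\min\{s(2r-\tfrac32),\,(1-s)(1-r)\}.\end{aligned}$$

The last minimum is bounded away from zero. Hence $\chi(s)\le\max(-r,a-3/2)-c$. On the other hand,

$$V_{nj}\ge c\max\{n^{-r},N^{-3/2}w(1/N)\}=n^{\max(-r,\,a-3/2)+o(1)}.$$

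The second term is therefore negligible. ■

### Proof of Proposition 1(a)

By (6), for $g\in\mathcal F_k$ and any function $\Psi\ge0$,

$$\int g^2\Psi(G)\,dx\le C\int\Psi q_k\,du. \tag{18}$$

This applies to the true and to the estimated marginals. By (18) and C1, replacing $\hat\theta$ by $\theta$ in (2) changes the density by at most $C|\hat\theta-\theta|$ in $L^2$. By C4, this costs $O(n^{-1}\log n)=o(V_n)$.

Next replace $\hat f_j$ by $f_j$, one coordinate at a time. Applying (18) to the other coordinates, the squared norm of the $j$-th change is at most $C\int\mathcal L$, computed for the pair $(f_j,\hat f_j)$. Since $S(\hat f_j)\le S(f_j)+1$, Lemmas 2 and 3 bound its expectation by $CV_{nj}$. ■

### Proof of Proposition 1(b) and of the last assertion

Dilating all coordinates changes $L$ and multiplies the loss by a constant. We may thus take $L$ as large as needed.

Let $f^*$ be a density on $[0,1]$ that is symmetric about $1/2$, smooth and positive on $(0,1)$, and equal to $x^{\beta-1/2}$ near $0$. For $k\notin B$, put $f_k^*=f^*$. For $k\in B$, let $f_k^*$ be proportional to $(1-x)_+^{\beta-1/2}$. Scaling and $m>\beta$ give $\|\Delta_s^mx_+^{\beta-1/2}\|_2=Cs^\beta$, so $f_k^*\in\mathcal F_k$. Moreover $f_k^*\asymp q_k(F_k^*)$ on $(0,1)$.

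With these marginals, the joint density has squared norm of order $\int\gamma_\theta^2Q$. This proves the last assertion of the proposition.

Now fix $j$, and give every other coordinate the marginal $f_k^*$. If the $j$-th marginal changes from $f$ to $g$, the squared $L^2$ distance between the joint densities on a slab $\{x_j\in E\}$ is at least $c\int_E\mathcal L$.

*Hellinger distances.* Let $\xi=\sqrt g-\sqrt f$ and $H^2=\int\xi^2$. The sections of $\sqrt{\gamma_\theta}$ at fixed $u_j$ are unit vectors in $L^2(du_{-j})$. By C5, the squared Hellinger distance between the joint laws is therefore at most

$$2H^2+C\int f\min\{1,(G-F)^2/\tilde F^2\}\,dx.$$

We have $|G-F|(x)\le2\int_0^x|\xi|\sqrt f+H^2$, and likewise from the right. Use Hardy's inequality in the variable $u=F(x)$, together with $\int_0^1\min(1,H^2/u)^2du\le2H^2$. The joint squared Hellinger distance is then at most $CH^2$.

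So if $H^2\le C/n$, the laws of the two samples have total variation distance bounded away from one. Le Cam's two-point bound gives $\mathcal M_n\ge c\int\mathcal L$, and Assouad's argument applies in the same way (Tsybakov, 2009, Chapter 2). We use three constructions.

*(i) Tail probabilities above $1/n$.* Let $M$ be a large constant, and let $t\in[M/n,1/4]$ be dyadic. The interval $\{t\le F^*<2t\}$ has length of order $t^{1-\alpha}=h(t)(nt)^{1-r}$. Place in it a maximal family $\mathcal J_t$ of disjoint intervals of length $h(t)$.

Let $\zeta\ne0$ be smooth and supported in $(0,1)$, with $|\zeta|\le1$ and $\int\zeta=0$. Let $\zeta_I$ be its copy on $I$, obtained by an affine change of argument. For signs $\sigma_I$, put

$$f_\sigma=f^*+\sum_tA_t\sum_{I\in\mathcal J_t}\sigma_I\zeta_I,\qquad A_t=t^\alpha(nt)^{-r/2}.$$

For large $M$, the perturbation is at most $f^*/2$. Its $t$-th layer has $L^2$ norm $O(h(t)^\beta)$, and the $m$-th derivative of this layer has norm $O(h(t)^{\beta-m})$. Since

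$$\sum_th(t)^\beta\min\{1,(s/h(t))^m\}\le Cs^\beta,$$

we have $f_\sigma\in\mathcal F^0$.

Changing one sign gives $H^2\le CA_t^2h(t)/t^\alpha=C/n$. It changes the joint density only on the slab $\{x_j\in I\}$, where that density depends on no other sign. On $I$, the distribution function changes by at most $2A_th(t)$. By (8),

$$\sqrt{\mathcal L}\ge\sqrt{w(t)}\,A_t\{c|\zeta_I|-C(nt)^{r-1}\}.$$

For large $M$, this gives $\int_I\mathcal L\ge cw(t)A_t^2h(t)$. Assouad's argument yields

$$\mathcal M_n\ge c\sum_tw(t)A_t^2t^{1-\alpha}=c\sum_tw(t)(t/n)^r\ge c\int_{1/n}^{1/2}w\omega_n,$$

where the last step uses (8).

*(ii) Tail probabilities below $1/n$.* Let $z=n^{\alpha-1}$ and $e_z(x)=x_+^{\beta-1/2}\zeta_0(x/z)$. Here $\zeta_0$ is smooth, takes values in $[0,1]$, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. By scaling, $|e_z|_{\mathbb R}$ does not depend on $z$, and $\int e_z=C/n$.

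Compare $f^*$ with $g=(f^*-e_z)/(1-\int e_z)\in\mathcal F^0$. Then $H^2\le C/n$, and $g$ vanishes on $[0,z]$. Hence, using (8),

$$\mathcal M_n\ge c\int_0^zf^{*2}w(F^*)\,dx\ge c\int_0^{1/n}w\omega_n.$$

Reflecting (i) and (ii) about $x=1/2$ treats the upper tail. Thus $\mathcal M_n\ge c\int_0^1w\omega_n$ for every $j$.

*(iii) The boundary, for $j\in B$.* Let $f$ be a smooth, compactly supported density on $[0,\infty)$, positive on $(0,1]$ and equal to $x$ on $[0,1/2]$. Let $\zeta_1$ be smooth on $[0,\infty)$, equal to one on $[0,1/2]$ and zero beyond $1$, with $\int\zeta_1=0$. Put $z=N^{-1/2}$ and $g=f+z\zeta_1$. Both densities are in $\mathcal F^+$, and

$$H^2\le\int\frac{z^2\zeta_1^2}{f+g}\le Cz^2\log(1/z)\le C/n.$$

On $[0,1/2]$ we have $F=x^2/2$ and $G=F+zx$. Let $W=\int_0^{z^2/4}w$. On $[0,z/4]$,

$$\int g^2w(G)\,dx\ge zW,\qquad\int f^2w(F)\,dx\le zW/4.$$

The triangle inequality gives $\int\mathcal L\ge zW/4$.

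Next, let

$$\Psi(x)=\int_0^x\{g\phi(G)-f\phi(F)\}\,dy=\int_{F(x)}^{G(x)}\phi(u)\,du.$$

By (8), $\|\Psi(x)\|\ge czx\sqrt{w(F(x))}$ for $Mz\le x\le1/2$ when $M$ is a large constant. Hardy's inequality gives

$$4\int\mathcal L\ge\int_0^{1/2}\frac{\|\Psi(x)\|^2}{x^2}dx\ge cz^2\int_{M^2z^2/2}^{1/8}w(u)u^{-1/2}du.$$

By (8), the two bounds together give $\mathcal M_n\ge c\int_0^{1/2}w\nu_n$.

Each term of (3) is thus at most $C\mathcal M_n$. ■

### Proof of Proposition 2

The function $n^r\omega_n(u)$ increases to $\tilde u^{r-1}$. So the first sum in (3) is $O(n^{-r})$ exactly when the integral condition holds.

Next, $n^{-r}\asymp N^{-r}\log^rN$ and $\int_0^{1/2}w_j\nu_n\ge cN^{-3/2}w_j(1/N)$. With (8), this shows that the growth condition is necessary. Since $1/2<r<1$, direct integration shows that it is sufficient. Finally, $V_n\ge cn^{-r}$ always holds. ■

### Proof of Proposition 3

Let $s=\min_k\tilde u_k$. We first check that, uniformly on $\Theta$,

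$$\tilde u_j|\partial_j\log\gamma_\theta|\le C,\qquad|\nabla_\theta\log\gamma_\theta|\le C\log(1/s). \tag{19}$$

We also check that $\gamma_\theta\ge ct^{1-d}$ for small $t$, at $(t,\dots,t)$ or at $(1-t,\dots,1-t)$.

- The Clayton density is a smooth positive function of $\theta$ times $\prod_ku_k^{-1-\theta}v^{-d-1/\theta}$, where $v=1+\sum_k(u_k^{-\theta}-1)$. The claims follow from $\max_ku_k^{-\theta}\le v\le d\max_ku_k^{-\theta}$, at the lower corner.

- For the Gumbel–Hougaard family, put $x_k=-\log u_k$ and $v=(\sum_kx_k^\theta)^{1/\theta}$. Then
$$\gamma_\theta=\exp\Big(\sum_kx_k-v\Big)\prod_kx_k^{\theta-1}\;v^{-d\theta}\sum_{i=1}^db_i(\theta)v^i,$$
with $b_i$ smooth and positive for $\theta>1$ (Hofert, Mächler and McNeil, 2012). Hence $|\partial_{x_j}\log\gamma_\theta|\le C(1+1/x_j)$. Also $|\partial_\theta\log v|\le C$ and $x_k+|\log x_k|\le C\log(1/s)$. This gives (19). The term $i=1$ gives the lower bound at the upper corner.

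- For the Student family with $\nu$ degrees of freedom, let $z_k$ be the Student quantile of $u_k$. The density is proportional to
$$|R|^{-1/2}(1+z'R^{-1}z/\nu)^{-(\nu+d)/2}\prod_k(1+z_k^2/\nu)^{(\nu+1)/2}.$$
The derivative of its logarithm is bounded in $R$, and is $O(1/(1+|z_j|))$ in $z_j$. Since $\tilde u_j\,dz_j/du_j\asymp1+|z_j|$ and $\tilde u_j\asymp(1+|z_j|)^{-\nu}$, the claims follow.

Condition (19) gives C2 and C5, and C3 is void. For these families, and for the Gaussian one, $\theta$ is a Lipschitz function of the pairwise Kendall's taus on compact parameter sets. The sample taus are bounded $U$-statistics, so C4 holds.

By (19), the box with centre $u$ and sides $\tilde u_k$ has copula mass of order $\gamma_\theta(u)\prod_k\tilde u_k$. This mass is at most $s$, because the marginals are uniform. With $\kappa=2-d(1-\alpha)=2-2d/(2\beta+1)$, we obtain

$$\gamma_\theta\le Cs\Big/\prod_k\tilde u_k,\qquad\gamma_\theta Q\le Cs^{\kappa-1}. \tag{20}$$

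Under the copula, $s$ has a density bounded by $2d$. If $\kappa>0$, then (19) and (20) give $\sup_\Theta\int(\gamma_\theta^2+|\nabla_\theta\gamma_\theta|^2)Q<\infty$, and hence C1. They also give

$$V_n=\sum_j\int\gamma_\theta^2Q\min\{1,(n\tilde u_j)^{-r}\}\,du\le C\int_0^{1/2}t^{\kappa-1}\min\{1,(nt)^{-r}\}\,dt.$$

Conversely, by (19) and the bound at the corner, the cube $[t,2t]^d$ or its reflection contributes at least $ct^\kappa$ to $\int\gamma_\theta^2Q$. Summing over small dyadic $t$ gives the reverse inequality for $V_n$. It also gives $\int\gamma_\theta^2Q=\infty$ when $\kappa\le0$.

The cases $\kappa>r$, $\kappa=r$ and $0<\kappa<r$ yield the three stated rates. ■

### Proof of Proposition 4

Suppose that $w_j(u)\asymp u^{-a}\log^b(1/u)$ near zero, with $0\le a<1$. Direct integration gives

$$\int_0^{1/2}w_j\omega_n=O(n^{-r}+n^{a-2r+o(1)}),\qquad\int_0^{1/2}w_j\nu_n\asymp n^{a-3/2}\ell^{a+b-3/2}\quad(a>1/2). \tag{21}$$

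For $a\le1/2$, the second integral is at most $n^{-1+o(1)}$. Since $2r>3/2$, the term $n^{a-2r+o(1)}$ is always negligible in the stated rates.

(a) Let $\Phi$ be the standard normal distribution function, and put $z_k=\Phi^{-1}(u_k)$. The measure $\gamma_R^2\,du$ is proportional to $\exp\{-z'(2R^{-1}-I)z/2\}\,dz$.

If the largest eigenvalue of $R$ is at least $2$, take a corresponding eigenvector $v$ with nonnegative entries. On a tube around the ray $\{-tv:t\ge0\}$, both this exponential and $Q$ are bounded below. Hence $\int\gamma_R^2Q=\infty$.

Otherwise the measure is proportional to the law of $Y\sim N(0,\Sigma)$, where

$$\Sigma=R(2I-R)^{-1}=\sum_{i\ge1}(R/2)^i.$$

This matrix has nonnegative entries, and $\Sigma_{jj}\ge1$. With $a_j=1-1/\Sigma_{jj}$ and $\Xi=\prod_{k\ne j}\Phi(-Y_k)^\alpha$,

$$w_j(\Phi(z))=C\exp(a_jz^2/2)\,E(\Xi\mid Y_j=z).$$

The conditional expectation is at most one. It is bounded below for $z\le0$, and is at least $\exp\{-C(1+z^2)\}$ for every $z$. By Mills' ratio,

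$$w_j(u)\asymp u^{-a_j}\log^{-a_j/2}(1/u)\ \text{ near }0,\qquad w_j(u)\le C\tilde u^{-a_j}\ \text{ on }(0,1).$$

In particular C3 holds, and the first bound of (21) also applies to the upper half of the interval.

Mills' ratio further gives $\tilde u_j|\partial_j\log\gamma_R|\le C|z|/(1+|z_j|)$, where $|z|$ is the norm of the full vector. This implies C5. For C2, we need

$$E(|Y|^2\Xi\mid Y_j=z_j)\le C(1+z_j^2)\,E(\Xi\mid Y_j=z_j).$$

Split the left side at $|Y|=M(1+|z_j|)$, with $M$ a large constant. The outer part is at most $C\exp\{-cM^2(1+z_j^2)\}$, which is absorbed by the lower bound on the conditional expectation.

Finally, $|\nabla_R\log\gamma_R|\le C(1+|z|^2)$ and compactness give C1. Now apply (21) with $b=-a_j/2$.

(b) Conditions C2, C4 and C5 follow as in Proposition 3. Put $x=-\log u_1$, $y=-\log u_2$ and $v=(x^\theta+y^\theta)^{1/\theta}$. Then

$$\gamma_\theta=\exp(x+y-v)\,(xy/v^2)^{\theta-1}\{1+(\theta-1)/v\}.$$

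For $x\ge\log2$, the integrand of $w_1$ with respect to $dy$ is $\exp(2x+y-2v)$ times a bounded factor. This factor is bounded below when $y\asymp x$.

By Hölder's inequality with conjugate exponents $\theta$ and $1/\tau$, the maximum of $2x+y-2v$ over $y$ is $ax$, and $0<a<1$. The exponent is concave and homogeneous, and the maximum is nondegenerate and attained at a positive multiple of $x$. Laplace's method gives $w_1(u)\asymp u^{-a}\log^{1/2}(1/u)$ near $0$, and C3 follows. Splitting the integral at $y=2x$ also gives $w_1(u)\le Cu^{-a}\log(1/u)$ on $(0,1/2]$, uniformly on $\Theta$.

For $u_1\ge1/2$, we have $\gamma_\theta(u)(1-u_2)^\alpha\le C(1-u_1)^{\alpha-1}$. This follows from the first bound in (20) when $u_2\ge1/2$, and from the boundedness of $\gamma_\theta$ otherwise. Hence $w_1(u)\le C(1-u)^{\alpha-1}$ on $[1/2,1)$, and the upper tail contributes $O(n^{-r})$ to (3). By symmetry $w_2=w_1$.

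For small $\eta>0$, these bounds show that $\int w_jq_j\tilde u^{-\eta}du$ is bounded on $\Theta$. With (19), this gives C1. Now apply (21) with $b=1/2$. ■

### Proof of Proposition 5

Put $k=2\rho/(1+\rho^2)$ and choose $b\in(k^2,1)$. Consider the event on which:

- no observation has $F_1(X^1)\le1/n$;
- some observation has $F_2(X^2)<n^{-b}$, and some has $F_2(X^2)>1/2$;
- $\hat\rho\ne0$.

Its probability tends to $\exp(-1)$. On this event, $f_n$ vanishes on the set where $(F_1(x_1),F_2(x_2))$ lies in $[1/(2n),1/n]\times[n^{-b},1/2]$. The integral of $f^2$ over that set is at least $c\int\gamma_\rho^2$ over the rectangle.

In the notation of the previous proof, $Y_2$ given $Y_1=z$ has mean $kz$ and constant variance. For $\Phi(z)\in[1/(2n),1/n]$, it lies in $[\Phi^{-1}(n^{-b}),0]$ with probability tending to one, because $0<k<\sqrt b$. The integral is therefore at least $cn^{-1}(n/\sqrt{\log n})^a$. ■

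## References

Beare, B. K. (2010): "Copulas and Temporal Dependence," *Econometrica*, 78, 395–410.

Bertsekas, D. P., and S. E. Shreve (1978): *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, New York.

Bouezmarni, T., A. El Ghouch, and A. Taamouti (2013): "Bernstein Estimator for Unbounded Copula Densities," *Statistics & Risk Modeling*, 30, 343–360.

Bouezmarni, T., and J. V. K. Rombouts (2007): "Semiparametric Multivariate Density Estimation for Positive Data Using Copulas," CIRPÉE Working Paper 07-31.

Bousquet, O. (2002): "A Bennett Concentration Inequality and Its Application to Suprema of Empirical Processes," *Comptes Rendus Mathématique*, 334, 495–500.

DeVore, R. A., and G. G. Lorentz (1993): *Constructive Approximation*. Springer, Berlin.

Geenens, G., A. Charpentier, and D. Paindaveine (2017): "Probit Transformation for Nonparametric Kernel Estimation of the Copula Density," *Bernoulli*, 23, 1848–1873.

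Goldenshluger, A., and O. Lepski (2014): "On Adaptive Minimax Density Estimation on $R^d$," *Probability Theory and Related Fields*, 159, 479–543.

Hofert, M., M. Mächler, and A. J. McNeil (2012): "Likelihood Inference for Archimedean Copulas in High Dimensions under Known Margins," *Journal of Multivariate Analysis*, 110, 133–150.

Juditsky, A., and S. Lambert-Lacroix (2004): "On Minimax Density Estimation on $\mathbb R$," *Bernoulli*, 10, 187–220.

Liebscher, E. (2005): "Semiparametric Density Estimators Using Copulas," *Communications in Statistics - Theory and Methods*, 34, 59–71.

Nagler, T., and C. Czado (2016): "Evading the Curse of Dimensionality in Nonparametric Density Estimation with Simplified Vine Copulas," *Journal of Multivariate Analysis*, 151, 69–89.

Nemirovski, A. S. (1985): "Nonparametric Estimation of Smooth Regression Functions," *Soviet Journal of Computer and Systems Sciences*, 23, 1–11.

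Ouimet, F. (2026): "Minimax Properties of Gamma Kernel Density Estimators under $L^p$ Loss and $\beta$-Hölder Smoothness of the Target," arXiv:2602.10103.

Tsybakov, A. B. (2009): *Introduction to Nonparametric Estimation*. Springer, New York.

Woodroofe, M. (1972): "Maximum Likelihood Estimation of a Translation Parameter of a Truncated Distribution," *Annals of Mathematical Statistics*, 43, 113–122.

Yatracos, Y. G. (1985): "Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy," *Annals of Statistics*, 13, 768–774.
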